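# Mini-Batch DRO Is Universal: The Constraints That Admit a Complexity Independent of Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic algorithms for distributionally robust optimization (DRO) whose complexity does not grow with the sample size are known for particular ambiguity sets, such as divergence balls. In this paper, we treat an arbitrary ambiguity set. Suppose that some algorithm solves the problem to accuracy $\epsilon$ from $T$ uniformly sampled examples. We construct ambiguity sets on mini-batches of size $\widetilde O(T^2/\epsilon^5)$ whose expected robust loss is within $O(\epsilon)$ of the true one for all bounded losses. Mini-batch SGD therefore has a complexity independent of sample size whenever any stochastic algorithm does, for both non-convex and convex losses. We prove that the exponent $2$ is optimal. We also determine which ambiguity sets admit such a complexity. They are exactly those that can be approximated by sets with bounded likelihood ratios that are symmetric within a bounded number of groups.

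## 1 Introduction

DRO trains a model against the worst reweighting of the data in a prescribed set. It is a standard tool for class imbalance and distribution shift. The reweighting is an $n$-dimensional dual variable, where $n$ is the sample size, so general primal-dual methods slow down as the data set grows. This has motivated dual-free stochastic algorithms whose complexity does not involve $n$.

In this paper, we study the constrained problem
$$
\min_{w\in\mathcal W}F(w):=R(\ell_1(w),\dots,\ell_n(w)),\qquad R(y):=\max_{p\in\mathcal P}\sum_{i=1}^np_iy_i. \tag{1}
$$
Here $\ell_i$ is the loss on example $i$, and the ambiguity set $\mathcal P$ is any nonempty closed convex subset of the simplex $\Delta_n$.

Two approaches remove the dependence on $n$ for special sets. Qi et al. (2023) take a Kullback–Leibler (KL) ball, add a small KL penalty, and rewrite the objective as a function of an average. Levy et al. (2020) solve a small copy of a divergence-constrained problem on each mini-batch. Both use a formula for $\mathcal P$ that makes sense at every sample size. A general $\mathcal P$ may encode arbitrary information about the examples and has no such formula. Restricting its elements to the batch and renormalizing does not work either. For the conditional value-at-risk (CVaR) set $\{p:p_i\le2/n\}$, this gives the maximum loss on the batch. We ask the following question.

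> *Which ambiguity sets admit a stochastic algorithm with a complexity independent of $n$, and is there one method that works for all of them?*

We answer it in three parts.

1. **Mini-batching is universal.** Any algorithm that reaches accuracy $\epsilon$ from $T$ samples yields mini-batch ambiguity sets with bias $O(\epsilon)$ and batch size $\widetilde O(T^2/\epsilon^5)$ (Theorem 1).
2. **The quadratic cost is optimal.** No smaller power of $T$ suffices, whatever dependence on $\epsilon$ is allowed (Theorem 4).
3. **The tractable sets have an explicit description.** A complexity independent of $n$ is possible exactly when $\mathcal P$ is close to a set with bounded likelihood ratios and groupwise symmetry. Equivalently, $R$ is close to a compositional function of bounded size (Theorem 5 and Corollary 1).

To obtain the first result, we turn the given algorithm into an estimator of $R$ and average this estimator over resamples of the batch. We then keep every weight vector whose weighted loss never exceeds the averaged estimate by much. The resulting robust loss is convex and cannot be too large. The main task is to show that it is not too small.

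There are two challenges. First, the estimator is accurate only for loss vectors fixed in advance, while the construction tests it on exponentially many vectors chosen after seeing the batch. Second, the estimator may be very sensitive to rare loss values.

For the first challenge, we interpolate between the batch and the full data set. The derivative along this path is governed by a vector of Lagrange multipliers, which can be approximately recovered from few resampled points. For the second, we reset a small fraction of the resampled losses to zero. This leaves room for a multiplicative error in the multipliers. Those of size $\lambda$ can then be described by about $T^2/\lambda$ points, so every scale requires the same batch size of about $T^2$.

## 2 Related Work

**Table 1.** Results with a complexity independent of $n$.

| Reference | Ambiguity sets | Result |
|---|---|---|
| Levy et al. (2020) | CVaR and $\chi^2$; other divergences under a quantile condition | Bias bounds and algorithms for mini-batch DRO |
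| Qi et al. (2023) | KL ball with a KL penalty | Compositional algorithms with constant batch size |
| Li (2026) | $\phi$-divergence balls | Characterization of when the robust loss can be estimated |
| This work | Arbitrary | Universal mini-batch method, optimal exponent, and characterization |

**Constrained DRO.** Primal-dual and ball-oracle methods (Namkoong & Duchi, 2016; Carmon & Hausler, 2022) have complexities that grow with $n$. The closest work on mini-batching is Levy et al. (2020). We use their form of surrogate objective, which is also studied by Dentcheva & Ruszczyński (2023). Those works start from a given batch problem, whereas we must show that a suitable one exists. Duchi & Namkoong (2021) give statistical rates for divergence balls. Li (2026) shows that superlinear growth of the divergence decides whether the robust loss can be estimated uniformly over nominal distributions.

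**Compositional Functions and DRO.** Qi et al. (2023) and Wei et al. (2026) exploit the compositional form of KL objectives. Theorem 5 gives a converse: every tractable constraint has an approximate compositional form.

**Sample-Based Testing.** Blais & Yoshida (2019) proved that a property of Boolean functions is testable from a constant number of samples exactly when it is nearly symmetric within boundedly many parts. Dwork & Tankala (2025) gave computational versions and a representation by exponentially many functions. Theorem 5(b) is the analogue of the Blais–Yoshida theorem for ambiguity sets. The representation in Theorem 5(a) determines the sample complexity up to a polynomial.

**Techniques.** Our main technical result, Lemma 6, belongs to the family of sampling theorems for dense optimization problems (Goldreich et al., 1998; Alon et al., 2003). Its essential feature is a quadratic dependence on the number of points the objective inspects. We use bagging (Breiman, 1996), interpolation in the style of Guerra & Toninelli (2002), and sample compression (Littlestone & Warmuth, 1986). We also use gradients of low complexity (Chatterjee & Dembo, 2016) and a second-order exponential inequality (Cesa-Bianchi et al., 2007). The pair statistics in Theorem 4 are standard; see Kong & Valiant (2018).

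## 3 Preliminaries

**Notations:** Let $\|\cdot\|$ be the Euclidean norm and $\mu$ the uniform distribution on $[n]$. A batch $S=(i_1,\dots,i_m)$ consists of independent draws from $\mu$. Its empirical distribution is $\hat\mu$, and $y_S=(y_{i_1},\dots,y_{i_m})$. For a function $f$ and a measure $\nu$ on a finite set, $\langle f,\nu\rangle=\sum_zf(z)\nu(z)$. The notation $\widetilde O$ hides logarithms of the displayed quantities, never of $n$ or the dimension $d$. Algorithms may be randomized and are Borel measurable.

**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is closed and convex with diameter at most $1$. Each $\ell_i:\mathcal W\to[0,1]$ is $1$-Lipschitz. Its (sub)gradients have norm at most $1$ and satisfy
$$
\ell_i(u)\ge\ell_i(w)+\langle\nabla\ell_i(w),u-w\rangle-\tfrac12\|u-w\|^2\qquad(u,w\in\mathcal W).
$$
In the convex case, the inequality holds without its last term.

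**Remark:** After rescaling, this covers the bounded, Lipschitz and smooth losses of Qi et al. (2023). We do not add a smoothing penalty, so $F$ may be non-smooth.

For non-convex losses we use the stationarity measure of Davis & Drusvyatskiy (2019):
$$
\mathcal G(w)=2\|w-\hat w\|,\qquad \hat w=\arg\min_{u\in\mathcal W}\{F(u)+\|u-w\|^2\}.
$$

**Definition 1 (Sample Complexity).** A $T$-sample algorithm knows $\mathcal P$ and $\mathcal W$, draws $T\ge1$ independent indices from $\mu$, and has unrestricted access to the losses of those examples only. Let $T_{\rm cvx}(\epsilon)$ be the least $T$ that guarantees $\mathbb E[F(w)-\min F]\le\epsilon$ on all convex instances in all dimensions. Define $T_{\rm nc}(\epsilon)$ in the same way for $\mathbb E\,\mathcal G(w)\le\epsilon$ under Assumption 1.

**Definition 2 (Batch Complexity).** A mini-batch scheme of size $m$ assigns a nonempty closed convex set $\mathcal P_S\subset\Delta_m$ to each $S\in[n]^m$. With $R_S(x)=\max_{p\in\mathcal P_S}\langle p,x\rangle$, its bias is
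$$
\sup_{y\in[0,1]^n}\big|\mathbb E_SR_S(y_S)-R(y)\big|.
$$
Let $m^*(\alpha)$ be the least size of a scheme with bias at most $\alpha$.

### 3.1 From Algorithms to Estimators

Let $N(\delta)$ be the least $N\ge1$ for which an estimator with the following property exists. For every $y\in[0,1]^n$, given $N$ independent pairs $(i,y_i)$ with $i\sim\mu$, it returns $R(y)$ within $\delta$ with probability at least $3/4$.

**Lemma 1.** $N(56\epsilon)\le3\min\{T_{\rm cvx}(\epsilon),T_{\rm nc}(\epsilon)\}$.

**Lemma 2.** If $I\subset[n]$ and $|I|\le n/(4N(\delta))$, then $p(I)\le2\delta$ for every $p\in\mathcal P$.

## 4 Mini-Batch DRO for an Arbitrary Constraint

### 4.1 Construction of the Batch Ambiguity Sets

Fix $\delta\in(0,1/16)$ and an estimator that uses $N=N(\delta)$ samples. Set
$$
b=\lceil1/\delta\rceil+1,\qquad \Sigma=\Big\{0,\tfrac1{b-1},\dots,1\Big\},\qquad l=\lceil8\log(2/\delta)\rceil,\qquad M=2lN.
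$$

We first amplify the estimator. Given a multiset of at least $lN$ pairs $(i,t)\in[n]\times\Sigma$, draw $lN$ of them in random order without replacement. Split these into $l$ samples, take the median of the $l$ estimates, and clip it to $[0,1]$. Let $a_0$ be the expected result, viewed as a function of the multiset. On smaller multisets, set $a_0=0$.

Next, take a batch $S$ and values $x\in\Sigma^m$. Draw a Poisson number of positions $j\in[m]$, with mean $(1+2\delta)M$, uniformly with replacement. Independently report each draw as $(i_j,x_j)$ with probability $1/(1+2\delta)$, and as $(i_j,0)$ otherwise. Let $V_S(x)$ be the expectation of $a_0$ on the reported multiset. Define
$$
\mathcal P_S=\big\{p\in\Delta_m:\ \langle p,x\rangle\le V_S(x)+10\delta\ \text{ for all }x\in\Sigma^m\big\}. \tag{2}
$$
If this polytope is empty, replace it by $\Delta_m$. We use (2) when $n\ge2M^2/\delta$. For smaller $n$, the batch contains the whole data set with high probability.

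**Theorem 1.** There is an absolute constant $C$ such that, for every $n$, every ambiguity set $\mathcal P\subset\Delta_n$ and every $\delta\in(0,1/16)$,
$$
m^*(16\delta)\le C\,\frac{N(\delta)^2}{\delta^5}\log^5\frac{N(\delta)}{\delta}.
$$
Consequently, if $0<\epsilon<1/896$ and $T=\min\{T_{\rm cvx}(\epsilon),T_{\rm nc}(\epsilon)\}$, then
$$
m^*(896\epsilon)\le C\,\frac{T^2}{\epsilon^5}\log^5\frac T\epsilon .
$$

**Remark:** The proof uses the given algorithm only on one-dimensional linear losses. The resulting sets $\mathcal P_S$ do not depend on the model or the loss, and the bias bound holds for all losses with values in $[0,1]$.

### 4.2 The Algorithm: MBDRO

Given a mini-batch scheme, we run SGD on its expected robust loss.

> **Algorithm 1** MBDRO$(w_1,K)$
>
> 1. For $t=1,\dots,K$:
>    - Draw a batch $S$ and compute $x=(\ell_{i_1}(w_t),\dots,\ell_{i_m}(w_t))$.
>    - Find $p\in\arg\max_{p\in\mathcal P_S}\langle p,x\rangle$ and draw a position $j\sim p$.
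>    - Set $w_{t+1}=\mathrm{Proj}_{\mathcal W}\big(w_t-K^{-1/2}\nabla\ell_{i_j}(w_t)\big)$.
> 2. Return $w_\tau$, where $\tau$ is uniform on $[K]$.

The next two guarantees follow from standard SGD arguments.

**Theorem 2.** Under Assumption 1, if the scheme has bias at most $\alpha$, then $\mathbb E\,\mathcal G(w_\tau)^2\le8/\sqrt K+16\alpha$.

**Theorem 3.** If the losses are also convex, then $\mathbb E[F(w_\tau)-\min F]\le1/\sqrt K+2\alpha$.

**Remark:** Theorems 1 and 3 give
$$
T_{\rm cvx}(3\epsilon)\le\lceil\epsilon^{-2}\rceil\,m^*(\epsilon),\qquad m^*(896\epsilon)\le\widetilde O\big(T_{\rm cvx}(\epsilon)^2/\epsilon^5\big).
$$
Thus mini-batch SGD is polynomially equivalent to the best stochastic algorithm for every ambiguity set. Each iteration needs $m$ loss values but only one gradient. The number of gradients is $O(\epsilon^{-2})$ for convex losses. For non-convex losses it is $O(\epsilon^{-4})$, using a scheme with bias $O(\epsilon^2)$.

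### 4.3 Optimality of the Quadratic Exponent

The exponent in Theorem 1 is already needed for group DRO with a $\chi^2$ constraint.

**Theorem 4.** Fix $\Gamma\ge1$, an integer $k\ge1$ and $0<\epsilon\le(10\Gamma k)^{-2}$. For all sufficiently large $D$, and every multiple $n\ge D^2$ of $D$, there is a $\chi^2$ ball on the weights of $D$ equal groups for which
$$
T_{\rm cvx}(\epsilon)\le C_\epsilon\sqrt D\qquad\text{and}\qquad m^*(\Gamma\epsilon)>D^{1-1/k}.
$$
Here $C_\epsilon$ depends only on $\epsilon$.

**Remark:** No bound $m^*(\Gamma\epsilon)\le C(\epsilon)\,T_{\rm cvx}(\epsilon)^{2-\gamma}$ can therefore hold with fixed $\Gamma$ and $\gamma>0$, for any function $C(\epsilon)$. The lower bound applies to all convex batch objectives with values in $[0,1]$.

## 5 The Constraints with a Complexity Independent of Sample Size

In this section, we describe the sets for which the quantities above stay bounded as $n$ grows. We use the distance
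$$
\operatorname{dist}(\mathcal P,\mathcal Q)=\sup_{y\in[0,1]^n}\Big|\max_{p\in\mathcal P}\langle p,y\rangle-\max_{q\in\mathcal Q}\langle q,y\rangle\Big|.
$$
By the minimax theorem, this is the Hausdorff distance in total variation.

**Definition 3 (Simple Set).** An ambiguity set $\mathcal Q$ is $k$-simple if both of the following hold:

- Every $q\in\mathcal Q$ satisfies $q_i\le k/n$ for all $i$.
- There is a partition of $[n]$ into at most $k$ groups such that $\mathcal Q$ is invariant under all permutations within groups.

**Theorem 5.** Let $\delta\in(0,1/16)$, $N=N(\delta)$ and $M=O(N\log(1/\delta))$ be as in Section 4.1.

**(a)** There are an integer $J$ with $\log J=\widetilde O(N^3/\delta^4)$, maps $g_i:[0,1]\to[-M,M]^J$, and a function $f$ that is $1$-Lipschitz in the maximum norm, such that
$$
\Big|R(y)-f\Big(\frac1n\sum_{i=1}^ng_i(y_i)\Big)\Big|\le7\delta\qquad\text{for all }y\in[0,1]^n. \tag{3}
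$$

**(b)** There is a $k$-simple set within distance $10\delta$ of $\mathcal P$, where $k$ depends only on $N$ and $\delta$.

Conversely, any representation of the form (3) implies $N(8\delta)=O(M^2\log(2J)/\delta^2)$. If $\mathcal P$ is within $\delta$ of a $k$-simple set, then $N(3\delta)=O(k^3/\delta^3)$.

**Corollary 1.** For a sequence of ambiguity sets $\mathcal P_n\subset\Delta_n$, the following are equivalent.

1. For every $\epsilon>0$, $T_{\rm nc}(\epsilon)$ is bounded in $n$.
2. For every $\epsilon>0$, $T_{\rm cvx}(\epsilon)$ is bounded in $n$.
3. For every $\epsilon>0$, $m^*(\epsilon)$ is bounded in $n$.
4. For every $\epsilon>0$, the robust losses have representations (3) with error at most $\epsilon$ and with $J,M$ bounded in $n$.
5. For every $\epsilon>0$, there is a $k$ such that every $\mathcal P_n$ is within $\epsilon$ of a $k$-simple set.

**Remark:** A KL ball of radius $r$ satisfies condition 5 with one group. Its elements put mass at most $(r+1)/\log k$ on $\{i:p_i>k/n\}$, and this mass can be spread uniformly.

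Neither requirement in Definition 3 suffices alone. The full simplex is symmetric but is excluded by Lemma 2. The average of the larger loss in each of $n/2$ fixed pairs has likelihood ratios at most $2$. Yet $o(\sqrt n)$ samples cannot distinguish random pairs of equal bits from random pairs of opposite bits, whose robust losses are about $1/2$ and $1$.

**Remark:** Under condition 5, our estimator reads an index only through its group. The polytope (2) then depends only on the group labels in the batch. Once these labels and polytopes are precomputed, the cost of an iteration of MBDRO is also independent of $n$.

## 6 Conclusions

In this paper, we showed that mini-batch SGD can replace any stochastic algorithm for constrained DRO at a quadratic cost, and that this exponent is optimal. We also identified the ambiguity sets that admit a complexity independent of sample size. The results concern uniform sampling and count samples. We do not claim that the sets (2) can be computed in polynomial time, or that the power of $1/\epsilon$ in Theorem 1 is optimal.

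## References

- N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 2003.
- E. Blais and Y. Yoshida. A characterization of constant-sample testable properties. *Random Structures & Algorithms*, 2019.
- L. Breiman. Bagging predictors. *Machine Learning*, 1996.
- Y. Carmon and D. Hausler. Distributionally robust optimization via ball oracle acceleration. *NeurIPS*, 2022.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- S. Chatterjee and A. Dembo. Nonlinear large deviations. *Advances in Mathematics*, 2016.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.
- D. Dentcheva and A. Ruszczyński. Mini-batch risk forms. *SIAM Journal on Optimization*, 2023.
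- J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 2021.
- C. Dwork and P. Tankala. Efficient and private property testing via indistinguishability. arXiv:2511.03653, 2025.
- O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 1998.
- F. Guerra and F. Toninelli. The thermodynamic limit in mean field spin glass models. *Communications in Mathematical Physics*, 2002.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- G. Last and M. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*, 2011.
- D. Levy, Y. Carmon, J. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.
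- Y. Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.
- H. Namkoong and J. Duchi. Stochastic gradient methods for distributionally robust optimization with $f$-divergences. *NeurIPS*, 2016.
- Q. Qi, J. Lyu, K.-S. Chan, E.-W. Bai, and T. Yang. Stochastic constrained DRO with a complexity independent of sample size. *Transactions on Machine Learning Research*, 2023.
- X. Wei, L. Zhou, B. Wang, C.-J. Lin, and T. Yang. A geometry-aware efficient algorithm for compositional entropic risk minimization. arXiv:2602.02877, 2026.

## A Preliminary Lemmas

We keep $\delta,N,b,\Sigma,M,a_0$ from Section 4.1. Put $Z=[n]\times\Sigma$, and call the second coordinate the label. A kernel $\pi$ assigns a distribution $\pi(\cdot\mid i)$ on $\Sigma$ to each index $i$.

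For a measure $\rho$ on $[n]$, let $\rho\pi$ be the measure $\rho(i)\pi(t\mid i)$ on $Z$. Let $\rho^0$ put mass $\rho(i)$ at $(i,0)$. For $y\in\Sigma^n$, let $\nu_y$ be the law of $(i,y_i)$ with $i\sim\mu$.

Write $\mathrm{Poi}(\Lambda)$ for a Poisson process with intensity $\Lambda$. For a measure $\xi$ on $Z$, define
$$
A(\xi)=\mathbb E\,a_0(\mathrm{Poi}(M\xi)).
$$
The Poisson series shows that $A$ extends to an entire function of $\xi\in\mathbb R^Z$. By construction,
$$
V_S(x)=A(\nu_{S,x}+2\delta\hat\mu^0),
$$
where $\nu_{S,x}$ is the empirical distribution of the pairs $(i_j,x_j)$.

**Lemma 3.** Let $\zeta\in[1,2]$.

(a) For $y\in\Sigma^n$, $|A(\zeta\nu_y)-R(y)|\le2\delta$.

(b) Suppose $n\ge2M^2/\delta$. If $y$ has independent coordinates $y_i\sim\pi(\cdot\mid i)$, then $|A(\zeta\mu\pi)-\mathbb ER(y)|\le3\delta$.

*Proof.* The process has fewer than $lN$ points with probability at most $e^{-lN/4}\le\delta/2$. Otherwise the selected points are independent with law $\nu_y$. By Hoeffding's inequality, the median then errs by more than $\delta$ with probability at most $e^{-l/8}\le\delta/2$. This proves (a).

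For (b), label a Poisson process of indices either independently from $\pi$ or by the random vector $y$. The two labelings have the same conditional law unless an index repeats. A repeat has probability at most $(\zeta M)^2/(2n)\le\delta$. Now apply (a). ∎

**Lemma 4.** One can assign to each finite multiset $\Pi$ in $Z$ a function $X_\Pi:Z\to[-M,M]$, with $|X_\Pi(z)-X_\Pi(z')|\le M$, such that for every $\xi$ and $\Pi\sim\mathrm{Poi}(2M\xi)$,
$$
\mathbb EX_\Pi=-\nabla A(\xi),\qquad \mathbb E\langle X_\Pi^2,\xi\rangle\le M/4.
$$

*Proof.* Let $a(\Pi)$ be the expectation of $a_0$ after each point of $\Pi$ is kept independently with probability $1/2$. Then $A(\xi)=\mathbb E\,a(\mathrm{Poi}(2M\xi))$. Write $\mathsf D_zf(\Pi)=f(\Pi+\{z\})-f(\Pi)$, and set
$$
X_\Pi(z)=-2M\,\mathsf D_za(\Pi).
$$
The added point is kept with probability $1/2$, which gives both range bounds. For bounded $f$, differentiating the Poisson series gives $\partial_{\Lambda(z)}\mathbb Ef(\mathrm{Poi}(\Lambda))=\mathbb E\,\mathsf D_zf(\mathrm{Poi}(\Lambda))$. This proves the formula for the mean.

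For the second moment we use the following identity (Last & Penrose, 2011, Theorem 1.1). For bounded $f$, under $\mathrm{Poi}(\Lambda)$,
$$
\mathbb Ef^2=\sum_{r\ge0}e_r(f,\Lambda),\qquad e_r(f,\Lambda)=\frac1{r!}\sum_{z_1,\dots,z_r}\big(\mathbb E\,\mathsf D_{z_1}\cdots\mathsf D_{z_r}f\big)^2\prod_{j=1}^r\Lambda(z_j).
$$
Differentiating $\mathbb Ea(\mathrm{Poi}(\Lambda))=\mathbb Ea_0(\mathrm{Poi}(\Lambda/2))$ shows that $e_r(a,\Lambda)=2^{-r}e_r(a_0,\Lambda/2)$. Applying the identity to each $\mathsf D_za$ gives
$$
\sum_z\Lambda(z)\,\mathbb E(\mathsf D_za)^2=\sum_{r\ge1}r2^{-r}e_r(a_0,\Lambda/2)\le\tfrac12\operatorname{Var}a_0(\mathrm{Poi}(\Lambda/2))\le\tfrac18.
$$
Take $\Lambda=2M\xi$ and multiply by $2M$. ∎

### A.1 Proof of Lemma 1

Fix $y\in[0,1]^n$. For $t\in[0,1]$, consider $\mathcal W=[0,1]$ and $\ell_i(w)=wy_i+(1-w)t$. Then $F(w)=wR(y)+(1-w)t$.

Put $u=|R(y)-t|$. If $w$ is at distance $v$ from an optimal endpoint, its optimality gap is $uv$, and $\mathcal G(w)=\min\{2v,u\}\ge uv$. Hence either type of $T$-sample algorithm has expected gap at most $\epsilon$.

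Declare that $R(y)>t$ when the output is at most $1/2$. By Markov's inequality, the decision is wrong with probability at most $2\epsilon/u$. The majority of three independent runs is wrong with probability at most $12\epsilon^2/u^2$.

The same $3T$ pairs $(i,y_i)$ suffice to simulate these runs for every $t$. Let $\hat R$ be the length of the set of $t\in[0,1]$ for which the majority declares $R(y)>t$. Then
$$
\mathbb E|\hat R-R(y)|\le\int_{\mathbb R}\min\{1,12\epsilon^2/u^2\}\,du\le14\epsilon.
$$
Markov's inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

Run the estimator on $y=0$ and on $y=\mathbf 1_I$, with the same indices and internal randomness. The sample misses $I$ with probability at least $3/4$, and each run is accurate with probability at least $3/4$. With positive probability all three events occur. The two outputs are then equal, so $R(\mathbf 1_I)\le R(0)+2\delta=2\delta$. ∎

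## B Proofs in Section 4

### B.1 Technical Lemmas

The first lemma says that a function described by few resampled points cannot overfit the batch.

**Lemma 5.** Fix $s\in[0,1]$. Let $\xi$ be a measure on $Z$, depending arbitrarily on $S$, whose marginal on $[n]$ is $(1+2\delta)((1-s)\hat\mu+s\mu)$. Given $S$, let $\Pi_1,\dots,\Pi_B$ be independent copies of $\mathrm{Poi}(2M\xi)$. Let $G:[n]\to[-1,1]$ be computed from $(\Pi_1,\dots,\Pi_B)$ by a fixed rule. Then, for $0<\gamma\le1$,
$$
\mathbb E\langle G,\hat\mu-\mu\rangle\le\gamma\,\mathbb E\langle G^2,\mu\rangle+\frac{16MB\log b}{\gamma m}.
$$

*Proof.* Generate each process with a Poisson number of points of mean $2M(1+2\delta)$. With probability $1-s$, a point takes the index at a uniformly chosen position of $S$. Otherwise it takes a fresh uniform index. Finally, draw its label from the conditional distribution under $\xi$.

Condition on the process sizes, these choices, and the indices of all the points, but not on their labels. Let $k$ be the total number of points, so that $\mathbb Ek\le4MB$. The indices at the unused positions of $S$ are still independent and uniform. There are at most $b^k$ labelings, hence at most $b^k$ candidates for $G$.

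For each candidate, put
$$
W_G=\sum_{j\text{ unused}}\big(G(i_j)-\langle G,\mu\rangle-\gamma\langle G^2,\mu\rangle\big).
$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional expectation of $e^{\gamma W_G}$ is at most $1$. The conditional expectation of $\max_GW_G$ is therefore at most $k\log b/\gamma$.

The corresponding sum over the used positions is at most $2k$. Divide by $m$, take expectations, and use $\log b+2\le4\log b$. ∎

The next lemma compares the best labeling of the batch with the best labeling of the full data set.

**Lemma 6.** Fix $c:Z\to[0,M]$ with $c(i,0)=0$ for all $i$, and put $\Psi(\xi)=\langle c,\xi\rangle-A(\xi)$. Let $L=\log(48bM/\delta)$ and
$$
m\ge5\cdot10^6\,M^2L^3/\delta^5. \tag{4}
$$
Then, with both maxima taken over kernels,
$$
\mathbb E_S\max_\pi\Psi\big(\hat\mu\pi+2\delta\hat\mu^0\big)\le\max_\pi\Psi\big((1+\delta)\mu\pi+\delta\mu^0\big)+\delta.
$$

*Proof.* **Step 1: interpolation.** For $s\in[0,1]$, define
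$$
\xi_{s,\pi}=(1-s)\big(\hat\mu\pi+2\delta\hat\mu^0\big)+s\big((1+\delta)\mu\pi+\delta\mu^0\big),\qquad\Phi_S(s)=\max_\pi\Psi(\xi_{s,\pi}).
$$
We must show that $\mathbb E[\Phi_S(0)-\Phi_S(1)]\le\delta$.

There are finitely many batches, and each $\Phi_S$ is Lipschitz. Thus all the $\Phi_S$ are differentiable at almost every $s\in(0,1)$. Fix such an $s$. For each $S$ choose a maximizer $\pi$, and write $\xi=\xi_{s,\pi}$. This measure has the marginal required by Lemma 5. Put
$$
h=\nabla\Psi(\xi),\qquad h_0(i)=h(i,0),\qquad H(i)=\max_{t\in\Sigma}h(i,t)-h_0(i).
$$
By first-order optimality, $\pi(\cdot\mid i)$ is supported on the maximizers of $h(i,\cdot)$. Also, $\Phi_S$ lies above $s'\mapsto\Psi(\xi_{s',\pi})$ and touches it at $s$, so their derivatives agree there. Hence
$$
-\Phi_S'(s)=\langle H,\hat\mu-(1+\delta)\mu\rangle+(1+2\delta)\langle h_0,\hat\mu-\mu\rangle. \tag{5}
$$

**Step 2: moment bounds.** Set
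$$
\kappa=\delta s(1-s),\qquad\gamma=\delta/8,\qquad\theta=\frac{\delta^2\sqrt{s(1-s)}}{64M}.
$$
Given $S$, let $\Pi\sim\mathrm{Poi}(2M\xi)$ and $Y_\Pi(i,t)=X_\Pi(i,t)-X_\Pi(i,0)$. By Lemma 4, $|Y_\Pi|\le M$ and
$$
h_0(i)=\mathbb E[X_\Pi(i,0)\mid S],\qquad H(i)=\max_t\big\{c(i,t)+\mathbb E[Y_\Pi(i,t)\mid S]\big\}\in[0,2M].
$$
Let $v(i)=\sum_t\pi(t\mid i)\,\mathbb E[Y_\Pi(i,t)^2\mid S]$. The measure $\xi$ dominates each of $\kappa\mu^0$, $\kappa\hat\mu^0$ and $\kappa\hat\mu\pi$. Lemma 4 and the inequality $(x-x')^2\le2x^2+2x'^2$ therefore give
$$
\mathbb E\langle X_\Pi(\cdot,0)^2,\mu\rangle\le\frac M{4\kappa},\qquad\langle v,\hat\mu\rangle\le\frac M\kappa. \tag{6}
$$

**Step 3: the term with $h_0$.** Apply Lemma 5 with $B=1$, $G=X_\Pi(\cdot,0)/M$, and $\theta M$ in place of $\gamma$. By (6),
$$
\mathbb E\langle h_0,\hat\mu-\mu\rangle\le\frac{\theta M}{4\kappa}+\frac{16M\log b}{\theta m}. \tag{7}
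$$

**Step 4: one level set of $H$.** Fix $\lambda\in[\gamma,2M]$ and let $B=\lceil L/(\theta\gamma\lambda)\rceil\le2L/(\theta\gamma\lambda)$. From $B$ conditionally independent copies of $\Pi$, form
$$
\hat H(i)=\max_t\Big\{c(i,t)+\frac1B\sum_{j=1}^B\big(Y_{\Pi_j}(i,t)-\theta Y_{\Pi_j}(i,t)^2\big)\Big\}.
$$
The quadratic correction keeps $\hat H$ from overestimating $H$, even at labels where we have no variance bound.

For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$ and $e^{-x+x^2}\le1-x+4x^2$. Apply these with $x=\theta Y_{\Pi_j}(i,t)$, and use the exponential Markov inequality. With $\beta=be^{-L}=\gamma/(6M)$, we obtain for every $i$
$$
\Pr\big(\hat H(i)>H(i)+\gamma\lambda\mid S\big)\le\beta,\qquad
\Pr\big(\hat H(i)\le H(i)-4\theta v(i)-\gamma\lambda\mid S\big)\le\beta. \tag{8}
$$
The first bound is a union bound over the $b$ labels. The second uses one label in the support of $\pi(\cdot\mid i)$ whose conditional second moment is at most $v(i)$. Such a label attains the maximum defining $H(i)$.

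The function $G=\mathbf 1\{\hat H>\lambda\}$ is computed from the processes by a fixed rule, and $G^2=G$. Write $H^-=H-4\theta v$. By (8) and Lemma 5,
$$
\begin{aligned}
\mathbb E\,\hat\mu\{H^->(1+\gamma)\lambda\}
&\le\mathbb E\langle G,\hat\mu\rangle+\beta\\
&\le(1+\gamma)\,\mathbb E\langle G,\mu\rangle+\beta+\frac{16MB\log b}{\gamma m}\\
&\le(1+\gamma)\,\mathbb E\,\mu\{H>(1-\gamma)\lambda\}+3\beta+\frac{32ML^2}{\theta\gamma^2m\lambda}.
\end{aligned}
$$

**Step 5: integration over levels.** The left side is at most $1$ for $\lambda<\gamma$ and vanishes for $\lambda>2M$. Integrating over $\lambda>0$ gives
$$
\frac{\mathbb E\langle H^-,\hat\mu\rangle}{1+\gamma}\le\frac{1+\gamma}{1-\gamma}\,\mathbb E\langle H,\mu\rangle+2\gamma+\frac{32ML^3}{\theta\gamma^2m}.
$$
We have $(1+\gamma)^2/(1-\gamma)\le1+\delta$ and $H\ge0$. Together with (6), this yields
$$
\mathbb E\langle H,\hat\mu-(1+\delta)\mu\rangle\le3\gamma+\frac{4\theta M}\kappa+\frac{64ML^3}{\theta\gamma^2m}. \tag{9}
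$$

**Step 6: integration over the path.** Combining (5), (7) and (9),
$$
-\mathbb E\Phi_S'(s)\le3\gamma+\frac{5\theta M}\kappa+\frac{96ML^3}{\theta\gamma^2m}
=\frac{3\delta}8+\frac1{\sqrt{s(1-s)}}\Big(\frac{5\delta}{64}+\frac{96\cdot64^2M^2L^3}{\delta^4m}\Big).
$$
The integral of $1/\sqrt{s(1-s)}$ over $(0,1)$ is less than $3.15$. By (4), the integral of the right side is at most $3\delta/8+\delta/4+\delta/4<\delta$. ∎

### B.2 Proof of Theorem 1

Let $m$ be the least integer satisfying (4). Then $m=O(N^2\delta^{-5}\log^5(N/\delta))$.

If $n<2M^2/\delta$, then $m\ge n\log(n/\delta)$, so $S$ contains every index with probability at least $1-\delta$. On that event, place a copy of $\mathcal P$ on the first occurrences of the indices. Otherwise use $\Delta_m$. The bias is at most $\delta$.

From now on, assume $n\ge2M^2/\delta$ and use the sets (2). Fix $y\in[0,1]^n$.

**Lower bound on the batch objective.** Choose $p\in\mathcal P$ with $\langle p,y\rangle=R(y)$. The set $I=\{i:p_i>4N/n\}$ has at most $n/(4N)$ elements, so $p(I)\le2\delta$ by Lemma 2. Put $q_i=np_i\mathbf 1\{i\notin I\}$ and $c(i,t)=q_it$. Then $0\le c\le4N\le M$.

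For any kernel $\pi$, write $(1+\delta)\mu\pi+\delta\mu^0=(1+2\delta)\mu\pi'$. Let $u_i$ be the mean of $\pi'(\cdot\mid i)$. Then
$$
\langle c,(1+2\delta)\mu\pi'\rangle\le\langle p,u\rangle+2\delta,\qquad A((1+2\delta)\mu\pi')\ge\langle p,u\rangle-3\delta.
$$
The second inequality follows from Lemma 3(b) and $R(\cdot)\ge\langle p,\cdot\rangle$. The maximum on the right side of Lemma 6 is thus at most $5\delta$.

Define
$$
W=\max_{x\in\Sigma^m}\Big\{\frac1m\sum_jq_{i_j}x_j-V_S(x)\Big\},\qquad Q=\frac1m\sum_jq_{i_j},\qquad U=\frac1m\sum_jq_{i_j}y_{i_j}.
$$
Every $\nu_{S,x}$ has the form $\hat\mu\pi$, so Lemma 6 gives $\mathbb EW\le6\delta$. Also, $\mathbb EQ\in[1-2\delta,1]$ and $\mathbb EU\ge R(y)-2\delta$.

A given position is resampled in $V_S$ with probability at most $2M/m$. Changing one index therefore changes $W$ by at most $3M/m$. The Efron–Stein inequality gives $\operatorname{Var}W\le9M^2/m$. The variances of $Q$ and $U$ are at most $M^2/m$. By Chebyshev's inequality and (4), with probability at least $1-\delta$,
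$$
W\le7\delta,\qquad|Q-1|\le3\delta,\qquad U\ge R(y)-3\delta.
$$

On this event, $\hat p_j=q_{i_j}/(mQ)$ defines a probability vector within $\ell_1$ distance $3\delta$ of $q_S/m$. It satisfies every constraint in (2), and $\langle\hat p,y_S\rangle\ge R(y)-6\delta$. Hence
$$
\mathbb ER_S(y_S)\ge R(y)-7\delta.
$$
We have also shown that the polytope (2) is empty with probability at most $\delta$.

**Upper bound on the batch objective.** Round $y$ up to $y'\in\Sigma^n$, so that $R(y')\le R(y)+\delta$. By (2) and the bound on emptiness,
$$
\mathbb ER_S(y_S)\le\mathbb EV_S(y'_S)+11\delta.
$$
In the resampling that defines $V_S$, some position repeats with probability at most $2M^2/m\le\delta$. Distinct positions carry independent uniform indices. Therefore
$$
\mathbb EV_S(y'_S)\le A(\nu_{y'}+2\delta\mu^0)+\delta\le R(y')+4\delta.
$$
The last step uses Lemma 3(b) and the fact that resetting coordinates to zero cannot increase $R$. Thus $\mathbb ER_S(y_S)\le R(y)+16\delta$.

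This proves the first claim. The second follows from Lemma 1 with $\delta=56\epsilon$. ∎

### B.3 Proofs of Theorems 2 and 3

Let $z_t$ be the conditional mean of the gradient used at $w_t$, and let $\eta=K^{-1/2}$. The weights $p$ chosen by the algorithm satisfy $R_S(\ell(u)_S)\ge\langle p,\ell(u)_S\rangle$, with equality at $u=w_t$. Apply Assumption 1, take expectations, and use the bias bound at $u$ and at $w_t$. This gives
$$
F(u)\ge F(w_t)+\langle z_t,u-w_t\rangle-\tfrac12\|u-w_t\|^2-2\alpha\qquad(u\in\mathcal W). \tag{10}
$$

Let $e(w)=F(\hat w)+\|\hat w-w\|^2\in[0,1]$. Since $e(w_t)\le F(w_t)$, inequality (10) implies
$$
\langle z_t,\hat w_t-w_t\rangle\le-\tfrac12\|\hat w_t-w_t\|^2+2\alpha.
$$
Use $\hat w_t$ as a candidate in the definition of $e(w_{t+1})$. Projection is nonexpansive, so
$$
\mathbb E[e(w_{t+1})\mid w_t]\le e(w_t)-\eta\|\hat w_t-w_t\|^2+4\eta\alpha+\eta^2.
$$
Summing over $t$ gives $\mathbb E\|\hat w_\tau-w_\tau\|^2\le2/\sqrt K+4\alpha$. This is Theorem 2.

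For convex losses, the quadratic term in (10) is absent. If $w_*$ minimizes $F$, then
$$
\mathbb E\|w_{t+1}-w_*\|^2\le\mathbb E\|w_t-w_*\|^2-2\eta\,\mathbb E[F(w_t)-F(w_*)-2\alpha]+\eta^2.
$$
Summing over $t$ proves Theorem 3. ∎

### B.4 Proof of Theorem 4

Let $r=\sqrt\epsilon/2\le1/(20\Gamma k)$. Split $[n]$ into $D$ equal groups, and write $\operatorname{av}$ for the average over groups. For $v\in\mathbb R^D$, put $p^v_i=(1+v_g)/n$ when $i$ is in group $g$. Take
$$
\mathcal P=\{p^v:\ \operatorname{av}v=0,\ \operatorname{av}v^2\le r^2,\ v\ge-1\}.
$$
Let $y^{(g)}$ be the mean of $y$ on group $g$, let $\bar y$ be its overall mean, and put $\sigma(y)^2=\operatorname{av}(y^{(g)}-\bar y)^2$. By the Cauchy–Schwarz inequality,
$$
R(y)\le\bar y+r\sigma(y). \tag{11}
$$

**An algorithm with $C_\epsilon\sqrt D$ samples.** We first note that the constraint $v\ge-1$ has little effect. Suppose $\operatorname{av}v=0$ and $\operatorname{av}v^2\le r^2$. Put $v'=\max\{v,-1\}$ and $e=\operatorname{av}v'$. Since $0\le v'-v\le v^2/4$, we have $0\le e\le r^2/4$. The vector $v''=(v'-e)/(1+e)$ is feasible, and $\|p^{v''}-p^v\|_1\le2e\le r^2/2$.

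At a point $w$, let $y=\ell(w)$ and $\sigma=\sigma(y)$, and choose
$$
v_g=\frac{r(y^{(g)}-\bar y)}{\sqrt{\sigma^2+r^2}},\qquad z=\sum_ip_i^v\nabla\ell_i(w).
$$
Then $\langle p^v,y\rangle\ge\bar y+r\sigma-r^2\ge F(w)-r^2$. Passing to $p^{v''}$ and using convexity of the losses gives
$$
F(u)\ge F(w)+\langle z,u-w\rangle-2r^2\qquad(u\in\mathcal W). \tag{12}
$$

Let $\psi^{(g)}$ be the mean gradient on group $g$, and let $\bar\psi=\operatorname{av}\psi^{(g)}$. Then
$$
z=\bar\psi+r\,\frac{\operatorname{av}(y^{(g)}\psi^{(g)})-\bar y\bar\psi}{\sqrt{\sigma^2+r^2}}.
$$
Draw two independent samples $(i_j)$ and $(i'_j)$, each of size $n_0$. The statistic
$$
\frac D{n_0^2}\sum_{j,j'}\mathbf 1\{i_j,i'_{j'}\text{ are in the same group}\}\;y_{i_j}\nabla\ell_{i'_{j'}}(w)
$$
is unbiased for $\operatorname{av}(y^{(g)}\psi^{(g)})$. Each summand, multiplied by $D$, has second moment at most $D$. Its conditional mean given either index has norm at most $1$. The mean squared error is therefore at most $2/n_0+D/n_0^2$.

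The same construction estimates $\operatorname{av}(y^{(g)})^2$, and sample means estimate $\bar y$ and $\bar\psi$. Project these estimates onto their natural ranges, and clip the resulting estimate of $\sigma^2$ at zero. The formula for $z$ is then Lipschitz in the four estimates, with a constant depending only on $r$. So $n_0=\lceil C_r\sqrt D\rceil$ gives an estimate $\hat z$ with $\mathbb E\|\hat z-z\|\le r^2$. Since $\|z\|\le2$, a further projection ensures $\|\hat z\|\le2$.

Run projected SGD with these estimates for $K=\lceil4r^{-4}\rceil$ steps of size $1/(2\sqrt K)$. By (12) and the argument for Theorem 3, the expected gap is at most $2/\sqrt K+3r^2\le\epsilon$. The algorithm uses at most $C_\epsilon\sqrt D$ samples.

**The batch size.** Consider a scheme of size $m\le D^{1-1/k}$ and bias $\alpha$. Let $y^1$ consist of independent fair bits. Let $y^0_i=\frac12+\frac{s_g}{2k}$ on group $g$, where the $s_g$ are independent fair signs. Using (11) for $y^1$, and the feasible vector $v=r(s-\operatorname{av}s)$ for $y^0$, we get
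$$
\mathbb ER(y^1)\le\frac12+\frac r{2\sqrt D},\qquad\mathbb ER(y^0)\ge\frac12+\frac r{2k}\Big(1-\frac1D\Big).
$$

Fix a batch with at most $k$ draws from each group. In each group, assign the distinct sampled indices to distinct slots among $k$ slots, and select one slot uniformly. If it is occupied, give its index the value $(1+s_g)/2$. Give all other sampled indices independent fair bits.

The resulting vector has the law of $y^1_S$, and its conditional mean given $s$ is $y^0_S$. Since $R_S$ is convex, Jensen's inequality gives $\mathbb ER_S(y^0_S)\le\mathbb ER_S(y^1_S)$.

Some group receives more than $k$ draws with probability at most $D(m/D)^{k+1}\le D^{-1/k}$. Consequently,
$$
2\alpha\ge\frac r{2k}\Big(1-\frac1D\Big)-\frac r{2\sqrt D}-D^{-1/k}.
$$
For large $D$, this gives $\alpha>r/(5k)\ge4\Gamma r^2=\Gamma\epsilon$. ∎

## C Proofs in Section 5

### C.1 Technical Lemma

For $h:Z\to\mathbb R$, put $\|h\|_*=\frac1n\sum_{i,t}|h(i,t)|$. Let $\mathcal H=\{\nabla A(\mu\pi):\pi\text{ a kernel}\}$. By Lemma 4, its elements take values in $[-M,M]$.

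**Lemma 7.** The set $\mathcal H$ has a $2\delta$-net $h_1,\dots,h_J\in\mathcal H$ in the norm $\|\cdot\|_*$, with $\log J=\widetilde O(N^3/\delta^4)$.

*Proof.* Let $B=\lceil16b^2M^2/\delta^2\rceil$. Draw $B$ independent processes of indices, each with intensity $2M\mu$. If we label them using $\pi$, Lemma 4 gives
$$
\mathbb E\Big\|\nabla A(\mu\pi)+\frac1B\sum_{j=1}^BX_{\Pi_j}\Big\|_*\le\frac{bM}{\sqrt B}\le\frac\delta4.
$$
Apply Markov's inequality to this error and to the number of points. For each $h\in\mathcal H$, with probability at least $1/2$ over the indices, there are at most $8MB$ points and some labeling approximates $h$ within $\delta$.

Now take $J$ elements of $\mathcal H$ at pairwise distance greater than $2\delta$. The law of the indices does not depend on $h$. By averaging, one choice of indices works for at least $J/2$ of these elements. Distinct elements require distinct labelings, so $J\le2b^{8MB}$. A maximal separated family is the required net. ∎

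### C.2 Proof of Theorem 5

**Part (a).** Let $t^\uparrow$ denote $t$ rounded up to $\Sigma$. Define $g_i(t)=(h_j(i,t^\uparrow))_{j\le J}$ and $g(y)=\frac1n\sum_ig_i(y_i)$.

For $y,y'\in\Sigma^n$, the mean value theorem gives $A(\nu_y)-A(\nu_{y'})=\langle h,\nu_y-\nu_{y'}\rangle$ for some $h\in\mathcal H$. Since $|\nu_y-\nu_{y'}|\le1/n$ pointwise, replacing $h$ by its nearest net point changes this by at most $2\delta$. Two uses of Lemma 3(a) contribute $4\delta$. Rounding up increases each robust loss by an amount in $[0,\delta]$. Thus
$$
|R(y)-R(y')|\le\|g(y)-g(y')\|_\infty+7\delta\qquad(y,y'\in[0,1]^n). \tag{13}
$$
The function $f(u)=\inf_{y\in[0,1]^n}\{R(y)+\|u-g(y)\|_\infty\}$ is $1$-Lipschitz. By (13), $R(y)-7\delta\le f(g(y))\le R(y)$.

**Part (b).** Group the indices by the values $\lfloor h_j(i,t)/\delta\rfloor$ for $j\le J$ and $t\in\Sigma$. There are at most $(2M/\delta+2)^{Jb}$ groups. Permuting $y$ within groups changes $g(y)$ by at most $\delta$ in the maximum norm. By (13), it changes $R(y)$ by at most $8\delta$.

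For each $p\in\mathcal P$, remove the mass on $\{i:p_i>4N/n\}$ and spread it uniformly over $[n]$. The resulting vector has entries at most $(4N+1)/n$. By Lemma 2, it is within $2\delta$ of $p$ in total variation.

Let $\mathcal Q$ be the closed convex hull of these vectors and all their permutations within groups. Then $\operatorname{dist}(\mathcal P,\mathcal Q)\le10\delta$, and $\mathcal Q$ is $k$-simple for every $k\ge\max\{4N+1,(2M/\delta+2)^{Jb}\}$.

**The converses.** Given (3), Hoeffding's inequality and a union bound estimate $g(y)$ within $\delta$ from $O(M^2\log(2J)/\delta^2)$ samples, with probability at least $3/4$. Applying $f$ estimates $R(y)$ within $8\delta$.

Now suppose $\mathcal P$ is within $\delta$ of a $k$-simple set $\mathcal Q$. Round $y$ up to the grid, and consider its normalized histogram of (group, label) pairs. It has at most $kb$ cells. The empirical histogram of $n_0$ samples has expected $\ell_1$ error at most $\sqrt{kb/n_0}$.

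Choose $y'\in\Sigma^n$ whose histogram is closest to the empirical one, and return its robust loss under $\mathcal Q$. With probability at least $3/4$, the histograms of $y'$ and the rounded $y$ are within $8\sqrt{kb/n_0}$. After a permutation within groups, these two vectors differ in a fraction at most $4\sqrt{kb/n_0}$ of the coordinates. Their robust losses under $\mathcal Q$ then differ by at most $4k\sqrt{kb/n_0}$. This is at most $\delta$ when $n_0\ge16k^3b/\delta^2$. Rounding and the passage from $\mathcal Q$ to $\mathcal P$ add at most $2\delta$. ∎

### C.3 Proof of Corollary 1

Consider the condition that $N(\delta)$ is bounded in $n$ for every $\delta>0$. Statements 1 and 2 each imply it by Lemma 1. Statements 4 and 5 each imply it by the converses in Theorem 5. The condition implies statement 3 by Theorem 1, and statements 4 and 5 by Theorem 5. Finally, statement 3 implies statements 1 and 2 by Theorems 2 and 3. ∎
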